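\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\Int}{\operatorname{Int}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofof}[1]{\par\medskip\noindent\textit{Proof of #1}\par}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The Logarithmic Cost of Piecewise Constant Inputs in Finite Time and Exact Time Controllability of Smooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The controllability time of a smooth system on an $n$-dimensional manifold is shown to be multiplied by at most $3+\log_2 n$ when essentially bounded inputs are replaced by piecewise constant ones. This holds for finite time and for exact time controllability, without rank condition or compactness.

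The factor is asymptotically optimal. Single-input systems on compact manifolds are constructed for which it is at least $\log_2 n-O(\log\log n)$.

The same estimates are obtained for control affine systems steered by bang-bang inputs with finitely many switchings.
\end{abstract}

\section{Introduction}

This paper compares the times needed to control a $\cc^\infty$ system
$$
(\Sigma)\qquad\qquad \dot x=f(x,u)
$$
on an $n$-dimensional manifold with two classes of inputs, the locally essentially bounded ones and the piecewise constant ones.

Grasse and Sussmann \cite{GS90} proved that controllability for the first class implies controllability for the second. Jouan \cite{Jouan10} gave another proof, and showed that on a compact manifold controllability always takes place in bounded time. Neither result requires a rank condition. A controllable system on a compact manifold has therefore two finite controllability times, $T_f$ for the first class and $T_f^{pc}\geq T_f$ for the second. \emph{How much larger than $T_f$ can $T_f^{pc}$ be?} The question also arises for the times $T_e$ and $T_e^{pc}$ of controllability at exact time (all four are defined in Section \ref{prelim}).

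\vskip 0.2cm

The upper bound (Section \ref{times}, Theorem \ref{upper}) is:

\textit{Every $\cc^\infty$ system in dimension $n$ satisfies $T_f^{pc}\leq(3+\log_2n)\,T_f$ and $T_e^{pc}\leq(3+\log_2n)\,T_e$.}

The earlier results that keep track of time need an additional hypothesis. If the rank condition holds everywhere, then $T_f^{pc}=T_f$ by Krener's theorem \cite{Krener74}. Grasse \cite{Grasse92} showed that small-time local controllability passes to piecewise constant inputs under a nontangency property, which holds for locally bounded systems. Bourdin and Tr\'elat \cite{BT20} preserve the final time under a regularity assumption on the input that reaches the target, and they point out that the classical normal reachability arguments change this time. We know of no previous bound on $T_f^{pc}/T_f$ for general smooth systems.

The proof goes through a quantitative form of the principle that accessibility implies normal accessibility \cite{Sussmann76,Grasse84} (Section \ref{access}, Theorem \ref{normal}). As in \cite{Sussmann73} and \cite[Lemma 1]{Jouan10}, we transport the vector fields of the system along a trajectory until they span the tangent space. In those constructions the directions are obtained one by one. The new point is that \emph{half of the missing directions} can be obtained at once (Lemma \ref{halving}).

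\vskip 0.2cm

Section \ref{lowerbound} shows that the logarithm, and even its base, is the right answer (Theorem \ref{lower}):

\textit{For every $n\geq256$ there is a $\cc^\infty$ system $\dot x=X(x)+uY(x)$, $|u|\leq1$, on a compact $n$-dimensional manifold, which is exact time controllable and for which $T_f^{pc}/T_f$ and $T_e^{pc}/T_e$ are at least $\log_2n-2\log_2\log_2n-14$.}

The worst possible ratio is thus equivalent to $\log_2n$ as $n\to\infty$. We do not determine its value in low dimensions. The examples encode binary digits by visiting or avoiding a sequence of shrinking bumps. This device appears in the recent counterexamples to the sub-Riemannian Sard conjecture \cite{LRT26,WZ26}, but those systems satisfy the rank condition and so lose no time. Here we build pairs of such encoders in such a way that a piecewise constant input can take advantage of only one encoder of each pair.

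Section \ref{appl} discusses the rank condition and bang-bang inputs.

\section{Preliminaries}\label{prelim}

The assumptions are those of \cite{Jouan10}. The state space $N$ is a connected, second countable $\cc^\infty$ manifold of dimension $n\geq1$. The control set $\U$ is a nonempty subset of $\R^m$, and $f$ is $\cc^\infty$ on $N\times\Omega$ for some open set $\Omega\supset\U$. An \emph{input} is a measurable function that, on each bounded interval, takes its values in a compact subset of $\U$. It is \emph{piecewise constant} if each bounded interval splits into finitely many intervals on which it is constant.

We write $\A(x,t)$ and $\A(x,\leq t)$ for the sets reachable from $x$ at time $t$ and in time at most $t$. The subscript $pc$ restricts the inputs to piecewise constant ones, and the superscript $-$ refers to the reversed system $\dot x=-f(x,u)$. Let
$$
T_f=\inf\{t>0;\ \forall x\ \ \A(x,\leq t)=N\},\qquad T_e=\inf\{t>0;\ \forall x\ \ \A(x,t)=N\},
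$$
with $\inf\emptyset=+\infty$. The times $T_f^{pc}$ and $T_e^{pc}$ are defined in the same way with $\A_{pc}$.

\vskip 0.2cm

A \emph{path} $\gamma$ consists of an origin $x$, a duration $t\geq0$ and an input whose trajectory from $x$ exists on $[0,t]$. For $0\leq s\leq t$ this input defines a $\cc^\infty$ local diffeomorphism $\Phi_s$ near $x$. We call $\Phi_\gamma=\Phi_t$ the flow of $\gamma$. The \emph{variation space} of $\gamma$ is
$$
V(\gamma)=\operatorname{Sp}\{(T_x\Phi_s)^{-1}f(\Phi_s(x),u);\ 0\leq s\leq t,\ u\in\U\}\subset T_xN,
$$
and its dimension is the \emph{rank} of $\gamma$. For a fixed input, each of these generators depends continuously on $x$. If $\gamma\gamma'$ denotes $\gamma$ followed by $\gamma'$, then
$$
V(\gamma\gamma')=V(\gamma)+(T_x\Phi_\gamma)^{-1}V(\gamma').
$$
Run backward, $\gamma$ is a path of the reversed system with variation space $T_x\Phi_\gamma V(\gamma)$.

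Two standard facts will be used.
\begin{enumerate}
\item[(P1)] The maps $\Phi_s$ of a path are limits, in the $\cc^1$ sense near $x$ and uniformly in $s$, of those of piecewise constant inputs. It suffices to approximate the input almost everywhere, within the same compact set of values (see \cite{Sontag98}). Hence $\A_{pc}(x,t)$ is dense in $\A(x,t)$, and likewise for the reversed system. Moreover every path can be replaced by a piecewise constant one with the same origin and duration and no smaller rank.

\item[(P2)] Let $\phi^u_s$ be the flow of $f(\cdot,u)$. If a path from $x$ has rank $r$ and duration less than $\tau$, then some map
$$
(s_1,\dots,s_p)\longmapsto\phi^{u_p}_{s_p}\circ\dots\circ\phi^{u_1}_{s_1}(x)
$$
has rank at least $r$ at a point where all $s_i>0$ and $\sum s_i<\tau$. Indeed, by (P1) the path may be taken piecewise constant. Insert arcs of length zero at the instants and with the control values that give a basis of its variation space, then increase all the lengths slightly. Conversely, the partial derivatives of such a map, pulled back to $x$, lie in the variation space of the corresponding path.
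\end{enumerate}

We call the system \emph{bounded} if $\U$ is relatively compact in $\Omega$. In that case the flows of paths whose duration tends to $0$ converge to the identity, in the $\cc^1$ sense on compact sets. Intersecting $\U$ with an exhaustion of $\Omega$ by compact sets gives a sequence of bounded subsystems, and every path belongs to one of them.

Finally we set $\nu=\lfloor\log_2n\rfloor+1$, so that $2^\nu>n$.

\section{Accessibility with piecewise constant inputs}\label{access}

\begin{theorem}\label{normal}
Assume that $\A(x,\leq t)$ has nonempty interior for every $x\in N$, and let $\tau>\nu t$. For every nonempty open set $O$ there are nonempty open sets $O_1\subset O$ and $O_2\subset N$ such that any point of $O_1$ can be steered to any point of $O_2$ by a piecewise constant input in time less than $\tau$.

In particular $\A_{pc}(x,\leq t+\tau)$ has nonempty interior for every $x$.
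\end{theorem}

The theorem is obtained by iterating the following lemma.

\begin{lemma}\label{halving}
Let $\gamma_0$ be a path of rank $r$ and duration $t_0$ that ends at $x$. Assume that $\A(x,\leq t)$ has nonempty interior, and let $\epsilon>0$. Then there are paths of rank at least $(n+r)/2$ and duration less than $t_0+t+\epsilon$ whose origins are arbitrarily close to that of $\gamma_0$.
\end{lemma}

Two auxiliary lemmas are needed. The first is a maximal rank argument in the tradition of \cite{Krener74,Grasse92}. What matters is that countably many submersions serve for all the points of $N$.

\begin{lemma}\label{boxes}
Let the system be bounded. There is a countable family of quadruples $(S,O,h,\delta)$, where $O$ is open, $S\subset O$, $h:O\to\R^{n-j}$ is a submersion ($j$ depends on the quadruple) and $\delta>0$, such that the sets $S$ cover $N$ and for every $z\in S$:
\begin{enumerate}
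\item[(a)] $\A(z,\leq\delta)\subset O$, the map $h$ is constant on this set, and every path $\gamma$ from $z$ of duration at most $\delta$, with end $y$, satisfies $T_z\Phi_\gamma V(\gamma)\subset\ker T_yh$;
\item[(b)] there are paths of rank $j$ from $z$ with arbitrarily small duration.
\end{enumerate}
\end{lemma}

These quadruples are called \emph{forward boxes}, and those of the reversed system \emph{backward boxes}.

The second lemma is Sard's theorem for arbitrary subsets, in the spirit of the decomposition used in its classical proof \cite{Sard42}. Let $Z$ be a subset of a manifold $M$ and $\zeta\in Z$. We denote by $T_\zeta Z\subset T_\zeta M$ the common kernel of the differentials at $\zeta$ of the smooth functions that are defined near $\zeta$ and vanish on $Z$ there.

\begin{lemma}\label{sard}
Let $\pi:M\to N$ be $\cc^\infty$ and $Z\subset M$. The points $\zeta\in Z$ such that $T_\zeta\pi(T_\zeta Z)\neq T_{\pi(\zeta)}N$ are mapped by $\pi$ onto a set of measure zero.
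\end{lemma}

\begin{proofof}{Lemma \ref{boxes}}
Let $r_\epsilon(z)$ be the largest rank of a path from $z$ of duration less than $\epsilon$, and let $r_0(z)=\min_{\epsilon>0}r_\epsilon(z)$. The countably many sets
$$
N_{j,\epsilon}=\{z;\ r_0(z)=r_{2\epsilon}(z)=j\},\qquad 0\leq j\leq n,\quad \epsilon=1,\tfrac12,\tfrac13,\dots
$$
cover $N$. Fix $z_0\in N_{j,\epsilon}$. By (P2) there is a family $\Psi_\sigma$, with $\sigma$ near $0$ in $\R^j$, of flows of piecewise constant inputs of duration less than $\epsilon$, such that $\sigma\mapsto\Psi_\sigma(z_0)$ is an immersion. The parameters are $j$ of the arc lengths, up to translation. Let $W$ be a small disc of dimension $n-j$ transverse to this immersion at $\Psi_0(z_0)$. The map
$$
(\sigma,w)\longmapsto\Psi_\sigma^{-1}(w)
$$
is a diffeomorphism from a neighborhood of $(0,\Psi_0(z_0))$ in $\R^j\times W$ onto a neighborhood $O$ of $z_0$. Let $h$ be the $w$-component of its inverse.

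For $y=\Psi_\sigma^{-1}(w)\in O$, let $\eta_y$ be the path from $y$ with flow $\Psi_\sigma$. The space $\ker T_yh$ is spanned by the vectors $(T_y\Psi_\sigma)^{-1}\partial_{\sigma_i}\Psi_\sigma(y)$. By (P2) it is contained in $V(\eta_y)$.

As the system is bounded, there are a neighborhood $O'$ of $z_0$ and $\delta\in\,]0,\epsilon]$ such that the paths from $O'$ of duration at most $\delta$ stay in $O$. Put $S=O'\cap N_{j,\epsilon}$. Property (b) is clear. Let $\gamma$ be a path from $z\in S$ of duration at most $\delta$, with end $y$. The path $\gamma\eta_y$ lasts less than $2\epsilon$, so its rank is at most $j$. Its variation space contains the $j$-dimensional space $(T_z\Phi_\gamma)^{-1}\ker T_yh$, and is therefore equal to it. This gives $T_z\Phi_\gamma V(\gamma)\subset\ker T_yh$.

In particular $T_yh\,f(y,u)=0$ for all $u\in\U$ and all $y\in\A(z,\leq\delta)$. Hence $h$ is constant along the trajectories from $z$ up to time $\delta$, and (a) holds. Finally, countably many of the neighborhoods $O'$ cover $N_{j,\epsilon}$.
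\end{proofof}

\begin{proofof}{Lemma \ref{sard}}
We argue by induction on $\dim M$, the case of dimension $0$ being obvious. Call \emph{bad} the points of the statement. A bad point at which $T_\zeta Z=T_\zeta M$ is critical for $\pi$, and Sard's theorem applies to these points.

Any other bad point has an open neighborhood $U$ such that $Z\cap U$ is contained in a smooth hypersurface $M'\subset U$. Countably many such $U$ cover these points. At each point of $Z\cap U$, the space $T_\zeta Z$ computed in $M'$ is contained in the one computed in $M$, because smooth functions restrict to $M'$. The bad points in $U$ are thus bad for $\pi|_{M'}$, and the induction hypothesis applies.
\end{proofof}

\begin{proofof}{Lemma \ref{halving}}
We say that a sequence of paths $\gamma^k$ with origins tending to $x$ \emph{captures} a subspace $P$ of $T_xN$ if every vector of $P$ is a limit of vectors $v_k\in V(\gamma^k)$. The main work is to find subspaces $P^+$ and $P^-$ with
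\begin{equation}\label{sum}
P^++P^-=T_xN,
\end{equation}
each of which is captured by a sequence of paths of duration less than $t+\epsilon$.

For one of the bounded subsystems of Section \ref{prelim}, the set $\A(x,\leq t)$ is not of measure zero. Steps 1 to 3 take place in this subsystem. This is legitimate, since variation spaces can only increase with the control set.

\smallskip
\noindent\emph{Step 1: choice of a path.} A path is a \emph{forward piece} for a forward box $(S,O,h,\delta)$ if its origin is in $S$ and its duration is less than $\delta$. It is a \emph{backward piece} for a backward box if its end is in $S$ and its duration is less than $\delta$.

Every path is a finite concatenation of pieces. Indeed, for each instant $c$ choose a forward and a backward box whose sets $S$ contain the position at time $c$, and let $\delta(c)$ be the smaller of their two numbers $\delta$. By Cousin's lemma the time interval has a finite partition into intervals $[a,b]$, each containing an instant $c$ with $b-a<\delta(c)$. Then $[a,c]$ gives a backward piece and $[c,b]$ a forward piece.

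Let $B$ be a finite sequence of boxes $(S_i,O_i,h_i,\delta_i)$, $1\leq i\leq p$, each declared forward or backward. Consider the paths $\gamma_1\cdots\gamma_p$ from $x$, of duration at most $t$, in which $\gamma_i$ is a piece for the $i$-th box. Let $Z_B\subset N^{p+1}$ be the set of their sequences of junction points $(z_0=x,z_1,\dots,z_p)$.

There are countably many sequences $B$, and the last projections of the sets $Z_B$ cover $\A(x,\leq t)$. By Lemma \ref{sard} there are $B$ and $\zeta=(z_0,\dots,z_p)\in Z_B$ such that
\begin{equation}\label{onto}
T_\zeta Z_B\longrightarrow T_{z_p}N,\qquad(\xi_0,\dots,\xi_p)\longmapsto\xi_p,\qquad\mbox{is onto.}
\end{equation}
Fix a path $\gamma=\gamma_1\cdots\gamma_p$ as above with these junction points. From now on $\Phi_i$ denotes the flow of $\gamma_i$. Put $D_i=T_{z_{i-1}}\Phi_i$, $L_i=D_i\cdots D_1$ and $L_0=\mathrm{id}$.

\smallskip
\noindent\emph{Step 2: the two subspaces.} Define $K_i\subset T_{z_i}N$ by
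$$
K_i=\ker T_{z_i}h_i\quad(i\mbox{ forward}),\qquad K_i=D_i(\ker T_{z_{i-1}}h_i)\quad(i\mbox{ backward}).
$$
Let $(z'_0,\dots,z'_p)\in Z_B$ be close to $\zeta$. If $i$ is forward, then $z'_{i-1}\in S_i$, and both $z'_i$ and $\Phi_i(z'_{i-1})$ belong to $\A(z'_{i-1},\leq\delta_i)$. Lemma \ref{boxes}(a) gives
$$
h_i(z'_i)-h_i(\Phi_i(z'_{i-1}))=0.
$$
If $i$ is backward we get in the same way $h_i(z'_{i-1})-h_i(\Phi_i^{-1}(z'_i))=0$. These are smooth equations satisfied by $Z_B$ near $\zeta$, and so is $z'_0=x$. Consequently every $\xi\in T_\zeta Z_B$ satisfies $\xi_0=0$ and $\xi_i-D_i\xi_{i-1}\in K_i$ for all $i$. It follows that
$$
L_p^{-1}\xi_p=\sum_{i=1}^pL_i^{-1}(\xi_i-D_i\xi_{i-1})\ \in\ \sum_{i=1}^pL_i^{-1}K_i.
$$
Let $P^+$ be the sum of the spaces $L_i^{-1}K_i$ over the forward indices, and $P^-$ their sum over the backward ones. Then (\ref{onto}) implies (\ref{sum}).

\smallskip
\noindent\emph{Step 3: each subspace is captured.} Let $i$ be forward. By Lemma \ref{boxes}(b) there is an arbitrarily short path $\eta_i$ from $z_{i-1}$ of rank $\dim K_i$. Let $\tilde\gamma_i$ be the path from $z_{i-1}$ that uses the input of $\eta_i$ and then that of $\gamma_i$. If $\eta_i$ is short enough, $\tilde\gamma_i$ exists and lasts less than $\delta_i$. Its rank is at least $\dim K_i$, so by Lemma \ref{boxes}(a) its variation space is \emph{equal} to the pull-back of the kernel of $Th_i$ at its end. Therefore $V(\tilde\gamma_i)$ tends to $D_i^{-1}K_i$ when the duration of $\eta_i$ tends to $0$.

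We now insert the inputs of the $\eta_i$ before all the forward pieces of $\gamma$, keeping the origin $x$. When the inserted durations tend to $0$, the flows up to each junction converge in the $\cc^1$ sense to those of $\gamma$. Fix a norm on $T_xN$, a basis of $L_i^{-1}K_i$ for each forward $i$, and $\alpha>0$.

The $\eta_i$ are chosen \emph{from the last to the first}. At the index $i$, take $\eta_i$ shorter than $\alpha$ and than the bounds imposed at the preceding stages, and so short that $L_{i-1}^{-1}V(\tilde\gamma_i)$ contains vectors within $\alpha$ of the basis vectors of $L_i^{-1}K_i$. Once the input of $\tilde\gamma_i$ is fixed, the generators of its variation space depend continuously on the point from which it is applied. So if all the insertions of smaller index are short enough, the variation space of the whole perturbed path contains vectors within $2\alpha$ of these basis vectors. We impose this bound on the remaining insertions and go on. Letting $\alpha\to0$ yields a sequence that captures $P^+$.

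For $P^-$, apply the same construction to $\gamma$ run backward from $z_p$, whose forward pieces are the backward pieces of $\gamma$. Reversing the perturbed paths again, we obtain paths that end at $z_p$. Their origins tend to $x$ and their flows tend to $\Phi_\gamma$ in the $\cc^1$ sense, so they capture $P^-$. In both cases the durations tend to that of $\gamma$.

\smallskip
\noindent\emph{Step 4: conclusion.} Let $V_0=T\Phi_{\gamma_0}V(\gamma_0)\subset T_xN$. The spaces $V_0+P^+$ and $V_0+P^-$ both contain $V_0$, and together they span $T_xN$. Hence
$$
\dim(V_0+P^+)+\dim(V_0+P^-)\geq n+r.
$$
Choose a sign for which the dimension is at least $(n+r)/2$, and a sequence $\gamma^k$ that captures the corresponding subspace. Let $x_k\to x$ be its origins. Apply the input of $\gamma_0$ from $\Phi_{\gamma_0}^{-1}(x_k)$, and continue with $\gamma^k$. The variation spaces of these paths, transported to $x_k$, contain approximations of all the vectors of $V_0+P^\pm$. For large $k$ their rank is therefore at least $(n+r)/2$.
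\end{proofof}

\begin{proofof}{Theorem \ref{normal}}
Start from a path of duration $0$ with origin in $O$. Its corank, that is $n$ minus its rank, is at most $n$. Each application of Lemma \ref{halving} divides the corank by at least $2$, keeps the origin in $O$ and adds less than $t+\epsilon$ to the duration. As $2^\nu>n$, after $\nu$ steps with $\epsilon$ small we have a path of rank $n$ and duration less than $\tau$, from some $x_0\in O$.

By (P2) some map
$$
(x',s_1,\dots,s_p)\longmapsto\big(x',\ \phi^{u_p}_{s_p}\circ\dots\circ\phi^{u_1}_{s_1}(x')\big)
$$
is a submersion at a point where $x'=x_0$, $s_i>0$ and $\sum s_i<\tau$. The image of a small neighborhood of this point contains a product $O_1\times O_2$, as required.

For the last assertion take $O=\Int\A(x,\leq t)$. By (P1) the set $\A_{pc}(x,\leq t)$ meets $O_1$, so $\A_{pc}(x,\leq t+\tau)$ contains $O_2$.
\end{proofof}

\noindent{\bf Remark.} If $f$ vanishes nowhere, the initial path has rank at least $1$. The proof then works with any integer $\nu$ such that $2^\nu>\dim N-1$.

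\section{Finite time and exact time controllability}\label{times}

\begin{theorem}\label{upper}
Every $\cc^\infty$ system on an $n$-dimensional manifold satisfies
$$
T_f^{pc}\leq(\lfloor\log_2n\rfloor+3)\,T_f\qquad\mbox{and}\qquad T_e^{pc}\leq(\lfloor\log_2n\rfloor+3)\,T_e.
$$
\end{theorem}

\begin{proofof}{Theorem \ref{upper}}
Assume that $\A(x,\leq t)=N$ for all $x$, and let $\tau>\nu t$. Take $O_1$ and $O_2$ as in Theorem \ref{normal}. For any $x$ and $y$, the sets $\A_{pc}(x,\leq t)$ and $\A^-_{pc}(y,\leq t)$ are dense by (P1). The first meets $O_1$ and the second meets $O_2$, so $y\in\A_{pc}(x,\leq2t+\tau)$. Letting $\tau\to\nu t$ and $t\to T_f$ gives $T_f^{pc}\leq(\nu+2)T_f$.

Assume now that $\A(x,t)=N$ for all $x$, with $t>0$. Paths of any duration then start from every point, and consequently $\A(x,t')=N$ for all $t'\geq t$. Consider the system
$$
\dot x=f(x,u),\qquad\dot\theta=1
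$$
on $N\times\R$. For every $t'>t$, its reachable set from $(x,\theta)$ in time at most $t'$ contains $N\times[\theta+t,\theta+t']$. Its vector fields vanish nowhere and its dimension is $n+1$. By the remark above, Theorem \ref{normal} applies to it with the same $\nu$, and with any $\tau>\nu t'$.

Cut the two open sets it provides at fixed values of $\theta$. We obtain nonempty open sets $O_1,O_2\subset N$ and a time $\tau_0<\tau$ such that any point of $O_1$ can be steered to any point of $O_2$ \emph{at the exact time} $\tau_0$ by a piecewise constant input. Since $\A_{pc}(x,t)$ and $\A^-_{pc}(y,t)$ are dense, $\A_{pc}(x,2t+\tau_0)=N$ for all $x$. Hence $T_e^{pc}\leq(\nu+2)T_e$.
\end{proofof}

\section{Optimality of the logarithm}\label{lowerbound}

\begin{theorem}\label{lower}
Let $q\geq1$ and $n\geq3+q(q+1)2^q$ be integers. There is a $\cc^\infty$ system $\dot x=X(x)+uY(x)$, $u\in[-1,1]$, on a compact connected $n$-dimensional manifold such that
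$$
0<T_f\leq T_e\leq7q+81\qquad\mbox{and}\qquad T_e^{pc}\geq T_f^{pc}\geq7q^2.
$$
Consequently, for every $n\geq256$ there is such a system for which $T_f^{pc}/T_f$ and $T_e^{pc}/T_e$ are at least $\log_2n-2\log_2\log_2n-14$.
\end{theorem}

The building block is an \emph{encoder}, which turns infinitely many left or right choices into the binary digits of a translation. A hesitation between left and right leaves a mark on an auxiliary variable $w$. If $w$ was initially nonnegative, this mark switches off the rest of the encoder.

Let $\TT=\R/\Z$. Denote by $\|w\|$ the distance from $w\in\TT$ to $0$, and by $d(y)$ the distance from $y\in\TT$ to $\{0,\frac12\}$. Fix a smooth function $\beta\geq0$ on $\R$, supported in $]0,1[$, with integral $1$. For $k\geq100$ put
$$
\ell_k=k^{-3},\qquad\mu_k=e^{-\sqrt k},\qquad G_k=[1-\tfrac1k,\ 1-\tfrac1k+2\ell_k],\qquad\beta_k(s)=\frac1{\ell_k}\beta\Big(\frac{s-1+1/k}{\ell_k}\Big),
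$$
and let $\mu_{99}=e^{-\sqrt{99}}$. The gap between the \emph{gates} $G_k$ and $G_{k+1}$ is longer than $8\ell_k$, and $\sum\mu_k<\frac14$. The function $\beta_k$ is supported in the first half of $G_k$, and $\beta_k(\cdot-\ell_k)$ in the second half. Choose smooth functions $\psi_k,\lambda_k,\chi_k:\TT\to[0,1]$, with $\chi_k$ even, such that
$$
\begin{array}{lll}
\psi_k=1\mbox{ on }[\ell_k,\frac12-\ell_k],&\quad&\psi_k=0\mbox{ on }[-\frac12+\ell_k,-\ell_k],\\[2pt]
\lambda_k(y)=1\mbox{ if }d(y)\leq3\ell_k,&&\lambda_k(y)=0\mbox{ if }d(y)\geq4\ell_k,\\[2pt]
\chi_k(w)=1\mbox{ if }\|w\|\leq\mu_k,&&\chi_k(w)=0\mbox{ if }\|w\|\geq\mu_{k-1}.
\end{array}
$$
We take them to be rescalings of a fixed smooth step. The derivatives of order $r$ of $\psi_k$ and $\lambda_k$ are then $O(k^{3r})$. Those of $\chi_k$ are $O(k^{r/2}e^{r\sqrt k})$, because $\mu_{k-1}-\mu_k\geq\mu_k/(2\sqrt k)$.

Let $J$ be a nonempty finite ordered set and $e_1,\dots,e_{|J|}$ the canonical basis of $\R^J$. Let $v_{100},v_{101},\dots$ be the vectors $2^{-i}e_j$, for $i\geq1$ and $1\leq j\leq|J|$, listed in the lexicographic order of $(i,j)$. Define
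$$
b(s,y)=\sum_k\mu_k\,\beta_k(s-\ell_k)\,\lambda_k(y),\qquad c_J(s,y,w)=\sum_k\beta_k(s)\,\psi_k(y)\,\chi_k(w)\,v_k.
$$
The $\cc^r$ norms of the general terms are $O(k^Ce^{-\sqrt k})$ and $O(k^Ce^{r\sqrt k}2^{-k/|J|})$ respectively, where $C$ depends on $r$. Hence $b$ and $c_J$ are $\cc^\infty$ for $s\in\R$, and they vanish for $s\notin[0,1]$. The encoder is the system
$$
(E_J)\qquad\dot y=u,\qquad\dot w=b(s,y),\qquad\dot z=c_J(s,y,w),\qquad|u|\leq1,
$$
where $(y,w,z)\in\TT\times\TT\times\TT^J$ and $s\in[0,1]$ is the time.

\begin{lemma}\label{encoder}
\begin{enumerate}
\item[(a)] For all $z,z'\in\TT^J$, some measurable input steers $(E_J)$ from $(0,0,z)$ at $s=0$ to $(0,0,z')$ at $s=1$.
\item[(b)] If the input is piecewise constant and $w(0)\in[0,\frac12]$, then at most one coordinate of $z(1)-z(0)$ is irrational.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{encoder}}
On the first half of $G_k$ the variable $w$ has a constant value $w_k$. Thus
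$$
z(1)-z(0)=\sum_k\alpha_kv_k,\qquad\mbox{where}\quad\alpha_k=\chi_k(w_k)\int\beta_k(s)\psi_k(y(s))\,ds\in[0,1].
$$

(a) The gaps between the gates are long enough for a $1$-Lipschitz function $y$, with $y(0)=y(1)=0$, to be constant and equal to $\pm4\ell_k$ on each $G_k$, with arbitrary signs. Then $w$ stays at $0$, and $\alpha_k$ is $1$ or $0$ according to the sign. It remains to choose the $\alpha_k$ to be the binary digits of the coordinates of $z'-z$.

(b) We regard $w$ as a nondecreasing function with values in $[0,\frac34]$. Say that the gate $G_k$ is \emph{touched} if $d(y)<\ell_k$ at some instant of its first half. In that case $d(y)\leq3\ell_k$ on the whole gate, so $w$ increases by $\mu_k$ during its second half. If the gate is not touched, the integral in $\alpha_k$ is $0$ or $1$.

Suppose that $0<\alpha_k<1$. Then either $w_k>\mu_k$ or $G_k$ is touched. In both cases $\|w\|\geq\mu_k$ after $G_k$, and therefore $\alpha_l=0$ for all $l>k$. So at most one $\alpha_k$ lies outside $\{0,1\}$.

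Moreover the sequence $(\alpha_k)$ is eventually constant. If $w$ is positive at some instant $s<1$, then $\alpha_k=0$ for large $k$. Otherwise $w=0$ and no gate is touched, so that $\alpha_k$ only records the open half circle in which $y$ lies on the first half of $G_k$. As $y$ is affine near $s=1$, this half circle is eventually always the same.

Hence all the coordinates of $\sum\alpha_kv_k$, with at most one exception, have an eventually constant binary expansion.
\end{proofof}

We also need the \emph{mirror encoder}
$$
\dot y=u,\qquad\dot w=b(-s,y),\qquad\dot z=c_J(-s,y,w),\qquad s\in[-1,0].
$$
If $(y,w,z)$ is one of its trajectories, then $s\mapsto(y(-s),-w(-s),-z(-s))$ is a trajectory of $(E_J)$. It therefore has property (a), and it has property (b) when the \emph{final} value $w(0)$ lies in $[-\frac12,0]$. So when a mirror encoder is followed by an encoder, a piecewise constant input is subject to the restriction (b) in at least one of the two, whatever the value of $w(0)$.

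\begin{proofof}{Theorem \ref{lower}}
\noindent\emph{The system.} Let
$$
I=\{0,\dots,q-1\}\times\{+,-\}^{\Z/q\Z}\times\{0,\dots,q\},
$$
a set with $q(q+1)2^q$ elements. Let $I'$ be a disjoint set with $n-3-|I|$ elements. For an integer $p=a+qj$, with $0\leq a<q$, define
$$
J_p^-=\{(a,\varepsilon,i)\in I;\ \varepsilon_j=-\},\qquad J_p^+=\{(a,\varepsilon,i)\in I;\ \varepsilon_j=+\}\cup I',
$$
where $j$ is read modulo $q$. Let $H$ be the permutation of $I\cup I'$ that fixes $I'$ and is given on $I$ by
$$
H(a,\varepsilon,i)=(a+1,\varepsilon,i)\quad\mbox{if }a<q-1,\qquad H(q-1,\varepsilon,i)=(0,\varepsilon',i),\quad\varepsilon'_{j+1}=\varepsilon_j.
$$
Then $H(J_p^\pm)=J_{p+1}^\pm$. We order $J_0^\pm$ arbitrarily and transport these orders by the powers of $H$.

We first define the system for $(s,y,w,z)\in\R\times\TT\times\TT\times\TT^{I\cup I'}$. The $p$-th \emph{cycle} is the region where $\sigma=s-7p\in[-1,6]$. There we set
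$$
\begin{array}{l}
\dot s=\big(1+\beta(\sigma-4)(1+\cos2\pi y)\big)^{-1},\\[3pt]
\dot y=u,\\[3pt]
\dot w=b(-\sigma,y)+b(\sigma,y)+\beta(\sigma-2)\cos2\pi y,\\[3pt]
\dot z=c_{J_p^-}(-\sigma,y,w)+c_{J_p^+}(\sigma,y,w).
\end{array}
$$
This is a $\cc^\infty$ system of the required form. It is invariant under $(s,y,w,z)\mapsto(s+7,y,w,Hz)$, where $H$ permutes the coordinates. The quotient by this map is a compact connected manifold $N$ of dimension $n$. We work with lifts of the trajectories.

A cycle is made of the following stages.
\begin{itemize}
\item For $\sigma\in[-1,0]$, a mirror encoder acts on the coordinates in $J_p^-$.
\item For $\sigma\in[0,1]$, an encoder acts on the coordinates in $J_p^+$.
\item For $\sigma\in[2,3]$, a suitable constant value of $y$ shifts $w$ by any prescribed amount.
\item For $\sigma\in[4,5]$, a suitable constant value of $y$ causes any prescribed delay in $[0,2]$.
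\item On $[1,2]$, $[3,4]$ and $[5,6]$ only $s$ and $y$ move, and $y$ can be brought to any value.
\end{itemize}
In particular a cycle lasts between $7$ and $9$.

\smallskip
\noindent\emph{Measurable inputs.} Let an initial and a final point be given. With $u=0$, go forward from the first and backward from the second until the boundary of a cycle is met. These two arcs have a total duration $t_1\leq18$. We join them by $q+9$ complete cycles.

The first cycle brings $(y,w)$ to $(0,0)$. The sets $J_p^\pm$ of the next $q$ cycles cover $I\cup I'$, so by Lemma \ref{encoder}(a) these cycles can give $z$ any value. In the remaining cycles the encoders perform the zero translation. After its encoders, the last cycle gives $(y,w)$ the required value. Independently of all this, the delays can be chosen with sum $18-t_1$. The total duration is then exactly $7(q+9)+18$. Hence $T_f\leq T_e\leq7q+81$, and $T_f>0$ because the velocities are bounded.

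\smallskip
\noindent\emph{Piecewise constant inputs.} Start from a point $x$ where $s=-1$ and $z=0$. Take as target a point where $s\in-1+7\Z$ and all the coordinates of $z$ are irrational. These conditions do not depend on the lift. Suppose that a piecewise constant input reaches the target in time at most $7q^2$. The trajectory then consists of at most $q^2$ complete cycles, numbered from $0$.

The coordinates indexed by triples $(0,\varepsilon,i)$ can only move during the cycles $p=qj$, for $0\leq j<q$. For each of these cycles that is actually run, put
$$
\varepsilon_j=+\quad\mbox{if }w\in[0,\tfrac12]\mbox{ when }s=7qj,\qquad\varepsilon_j=-\quad\mbox{otherwise.}
$$
Choose the other $\varepsilon_j$ arbitrarily. For this $\varepsilon$, consider the $q+1$ coordinates $(0,\varepsilon,i)$, $0\leq i\leq q$. During the cycle $qj$ they are moved only by the encoder if $\varepsilon_j=+$, and only by the mirror encoder if $\varepsilon_j=-$. In both cases Lemma \ref{encoder}(b) applies, and at most one of them receives an irrational increment. There are at most $q$ such cycles, so one of these coordinates is rational at the end. This contradiction proves that $T_e^{pc}\geq T_f^{pc}\geq7q^2$.

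\smallskip
\noindent\emph{The ratios.} Both are at least $7q^2/(7q+81)\geq q-12$. For $n\geq256$ take
$$
q=\lfloor\log_2n-2\log_2\log_2n\rfloor-1\geq1.
$$
Then $q(q+1)\leq(\log_2n)^2$ and $2^q\leq n/(2(\log_2n)^2)$, so that $3+q(q+1)2^q\leq3+n/2\leq n$. The announced estimate follows.
\end{proofof}

\noindent{\bf Remark.} The factor in Theorem \ref{normal} is asymptotically optimal as well. For $q\geq2$ and the point $x$ above, $\A_{pc}(x,\leq7q^2-9)$ has empty interior. Otherwise, after following $u=0$ for a time at most $9$, we would cover an open set that meets $\{s\in-1+7\Z\}$. Such a set contains one of the forbidden targets.

\section{Applications}\label{appl}

\subsection{Systems satisfying a rank condition}

Krener's theorem \cite{Krener74} states that if the Lie algebra generated by the fields $f(\cdot,u)$ has full rank at $x_0$, then $\A_{pc}(x_0,\leq\epsilon)$ and $\A_{pc}^-(x_0,\leq\epsilon)$ have nonempty interior for all $\epsilon>0$. Combined with (P1), it has two classical consequences.

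If the rank is full at one point, any two points can be joined through that point, and $T_f^{pc}\leq2T_f$. If it is full everywhere, $x_0$ can be taken to be the target, and $T_f^{pc}=T_f$. The second case covers controllable analytic systems, and in particular the controllable linear systems on Lie groups considered in \cite{Jouan10}.

For $q\geq15$ the systems of Theorem \ref{lower} must therefore violate the rank condition at every point. The logarithmic loss belongs to the very case for which \cite[Lemma 1]{Jouan10} was needed.

\subsection{Bang-bang inputs}

Consider a $\cc^\infty$ control affine system
$$
\dot x=X(x)+\sum_{j=1}^mu_jY_j(x),\qquad u\in[-1,1]^m.
$$
Let $T_f^{bb}$ and $T_e^{bb}$ be its controllability times for piecewise constant inputs with values in $\{-1,1\}^m$.

\begin{theorem}\label{bang}
In dimension $n$ we have $T_f^{bb}\leq(3+\log_2n)\,T_f$ and $T_e^{bb}\leq(3+\log_2n)\,T_e$. For $n\geq256$ the factor cannot be replaced by a number smaller than $\log_2n-2\log_2\log_2n-14$, even for $m=1$ and a compact manifold.
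\end{theorem}

\begin{proofof}{Theorem \ref{bang}}
Sections \ref{access} and \ref{times} use piecewise constant inputs only through (P1), (P2) and stability under concatenation. Every input is a weak-$*$ limit of bang-bang inputs with finitely many switchings. The system and its variational equation are affine in $u$, so this convergence implies the $\cc^1$ convergence of the flows. Thus (P1) holds for these inputs. So does (P2), because the vectors $f(x,u)$ have the same span whether $u$ runs over the cube or over its vertices. The upper bounds follow.

The lower bound follows from Theorem \ref{lower}, since $T_f^{bb}\geq T_f^{pc}$ and $T_e^{bb}\geq T_e^{pc}$.
\end{proofof}

\end{document}
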